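\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dom}{{\mathrm{dom}}\,}
\newcommand{\prox}{{\mathbf{prox}}}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\cC}{{\mathcal{C}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\cF}{{\mathcal{F}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\cY}{{\mathcal{Y}}}
\DeclareMathOperator*{\Min}{minimize\quad}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

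\begin{document}

\title{A dichotomy for random delays in dual coordinate\\ incremental aggregated gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random dual coordinate incremental aggregated gradient method minimizes $\sum_{i\in I}f_i(x_i)+\sum_{j\in J}g_j(\cA_jx)$ by updating one dual block at a time from outdated primal blocks. Its known complexity is a product of $|I|$, $|J|$ and the largest delay. We ask when random delays avoid this price, and show that the answer is decided by the shape of the law of the waiting time between two refreshes of a block. If the law has a decreasing density, with an exponential margin and a bounded hazard rate, then the delays enter the complexity additively and only through the smoothness of a single component. For balanced data, one primal evaluation per iteration then gives the rate of dual coordinate descent with exact gradients, up to a constant factor and an additive term $|I|$. If the density fails to be nonincreasing, however slightly, then randomness gains at most a constant factor in the stepsize over adversarial delays. Above that stepsize, there are strongly convex problems, with blocks running at two speeds, on which the method follows a periodic orbit for a time exponential in $|I|$. Hence the harmless laws have exactly the nonincreasing densities as their closure. This boundary is not detected by linear stability analysis.
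\end{abstract}

\section{Introduction}
Many models in signal processing, learning and network control take the form
\begin{equation}\label{p}
\Min_{x\in\cE_1}\sum_{i\in I}f_i(x_i)+\sum_{j\in J}g_j(\cA_jx),\qquad \cA_jx=\sum_{i\in I}\cA_{ji}x_i,
\end{equation}
with strongly convex $f_i$, convex $g_j$ and linear $\cA_{ji}$. The Fenchel--Rockafellar dual of \eqref{p} is
\begin{equation}\label{d}
\Min_{y\in\cE_2}D(y):=\sum_{i\in I}f_i^*\Big(-\sum_{j\in J}\cA_{ji}^*y_j\Big)+\sum_{j\in J}g_j^*(y_j).
\end{equation}
Random dual block coordinate descent \cite{RT,NF} copes with a large set $J$, but it needs all the gradients $\nabla f_i^*$ at every step. The proximal incremental aggregated gradient (PIAG) method \cite{Blatt,Vanli,FJ} copes with a large set $I$ by reusing old gradients, but it updates all the dual blocks. Zhang, Dai and Guo \cite{ZDG} merged the two into the random dual coordinate incremental aggregated gradient (RDCIAG) method, and proved that it converges linearly when $D$ grows quadratically with some modulus $\sigma$.

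The purpose of such a hybrid is to collect both savings, and the known rate does not show that it does. Let $L$, $L_I$ and $L_J$ be the smoothness constants of the first sum in \eqref{d}, of one of its terms, and of the sum along one dual block. With exact gradients, dual coordinate descent reduces the error by a constant factor in $O(|J|+|J|L_J/\sigma)$ iterations. With delays up to $\tau$, the guarantee in \cite{ZDG} needs at least of order
\begin{equation}\label{old}
|I|\,|J|\,(\tau+1)\,L_I/\sigma
\end{equation}
iterations, and $\tau+1\ge|I|$ if one gradient is refreshed per iteration. Even for $|J|=1$, the best guarantees for arbitrary bounded delays use stepsizes of order $1/(\tau\sum_i\ell_i)$, where the $\ell_i$ are the smoothness constants of the terms \cite{Vanli,FJ}.

There is a well-known exception. If $|J|=1$, the nonsmooth term is absent, and the refreshed index is drawn uniformly and independently, then one obtains the stochastic average gradient (SAG) method \cite{LSB,SLB}. Its gradients are about $|I|$ iterations old, and yet it admits a stepsize of order $1/(|I|L_I)$, as if there were no delay. Schmidt, Le Roux and Bach observed that the cyclic order, whose delays are no larger, needs far smaller steps \cite{SLB}. An analysis that retains only the size of the delays, such as the recent unified one in \cite{ZHM}, cannot see this difference. This leads to the question of the present paper: \emph{which random delays are harmless?}

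Let each primal block be refreshed by its own renewal clock, with waiting times $\lceil m_iX\rceil$. The positive random variable $X$ describes the shape of the clock, and the scales $m_i$ are comparable to a number $m$. Our answer has two parts.
\begin{itemize}
\item Suppose that $X$ has a bounded hazard rate and a density $\varphi$ such that $e^{ct}\varphi(t)$ is nonincreasing for some $c>0$. Then the unmodified RDCIAG method reduces the error by a constant factor in
\begin{equation}\label{new}
O\Big(|J|+m+\frac{|J|L_J+mL_I}{\sigma}\Big)
\end{equation}
iterations. The product \eqref{old} becomes a sum, and $L$ does not appear. The same bound holds for a class of adaptive refresh rules (Theorem \ref{main1}).
\item Suppose that the density of $X$ is not nonincreasing. Then there is a constant $C_0$ such that, for large $m$, every stepsize above $C_0/(mL)$ fails on some strongly convex problem with $L=|I|L_I$. With high probability the iterates stay on a periodic orbit for $\exp(\Omega(|I|/m^2))$ iterations (Theorem \ref{main2}).
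\end{itemize}
Thus the closure of the set of harmless laws is the set of nonincreasing densities. For example, start from a memoryless clock and change its rate by one percent once the stored gradient reaches a given age. Lowering the rate is harmless. Raising it makes the gradients fresher, and yet it reduces the admissible stepsize to the adversarial order.

Several other lines of work are related. SAGA \cite{SAGA} and the doubly stochastic methods of \cite{YLY,DSCOVR,XL} add correction or extrapolation terms, and rely on sampling that is independent across iterations. Some of them are accelerated, which \eqref{new} is not. With one block on each side, the bound of \cite{YLY} contains the product $|I||J|$. In the theory of Volterra equations, convex memory kernels \cite{LN} and kernels of positive type \cite{NS} are classical sufficient conditions for stability. They correspond here to nonincreasing densities and to the weaker condition of Remark \ref{rem:lin}. Our Lyapunov function uses the regularized gap function of Fukushima \cite{Fuk} and a cancellation known from best-response dynamics \cite{HS,FS}. The idea of disproving convergence by a symmetric cycle comes from work on the heavy-ball method \cite{LRP,GTD}. The new ingredients are the weighting of each block by its hazard rate, and the construction of a cycle from an arbitrary increase of the density. We know of no earlier characterization of this kind.

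Section 2 introduces two gap functions. Section 3 describes the method and the refresh rules. Section 4 contains both halves of the dichotomy, and Section 5 gives three applications. Section 6 lists what remains open. The proofs of the lemmas and propositions are in the appendix.

\section{Preliminaries and preliminary results}

All spaces are Euclidean, with $\cE_1=\bigoplus_{i\in I}\cE_{1,i}$ and $\cE_2=\bigoplus_{j\in J}\cE_{2,j}$. We put $n:=|J|$. The embedding of $\cE_{2,j}$ in $\cE_2$ is $U_j$. The $i$th block column of $\cA$ is $\cA^iz:=(\cA_{ji}z)_{j\in J}$, so that $\cA x=\sum_i\cA^ix_i$, and its adjoint is $\cA^{i*}$. We write $d(\cdot,\Omega)$, $\cP_\Omega$ and $\delta_\Omega$ for the distance to, the projection onto, and the indicator of a closed convex set $\Omega$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $f_i$ and $g_j$ are proper, closed and convex, and $f_i$ is strongly convex with modulus $\mu_i>0$. The solution set $\cY$ of \eqref{d} is nonempty.
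\end{assumption}

Let $f(x):=\sum_if_i(x_i)$, $G(y):=\sum_jg_j^*(y_j)$, $D^*:=\min D$ and $\|x\|_\mu^2:=\sum_i\mu_i\|x_i\|^2$. The mapping $\nabla f_i^*$ is $1/\mu_i$-Lipschitz, and the primal response to $y$ is
\[
\hat x_i(y):=\nabla f_i^*(-\cA^{i*}y).
\]
For $\bar y\in\cY$, the point $\bar x:=\hat x(\bar y)$ satisfies $\cA\bar x\in\partial G(\bar y)$, and hence is the unique solution of \eqref{p}. The three smoothness constants are
\[
L:=\Big\|\sum_{i\in I}\frac{\cA^i\cA^{i*}}{\mu_i}\Big\|,\qquad
L_I:=\max_{i\in I}\frac{\|\cA^i\|^2}{\mu_i},\qquad
L_J:=\max_{j\in J}\Big\|\sum_{i\in I}\frac{\cA_{ji}\cA_{ji}^*}{\mu_i}\Big\|.
\]
They are the squared norms of the matrix $(\cA_{ji}/\sqrt{\mu_i})$, of its largest block column, and of its largest block row. Therefore
\begin{equation}\label{norms}
\|\cA z\|^2\le L\|z\|_\mu^2,\qquad \sum_{i\in I}\frac{\|\cA^{i*}y\|^2}{\mu_i}\le L\|y\|^2,\qquad L\le\min\{nL_J,\ |I|L_I\}.
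\end{equation}
We say that $D$ has quadratic growth with modulus $\sigma>0$ on a set $V$ if
\begin{equation}\label{QG}
D(y)-D^*\ge\frac{\sigma}{2}d^2(y,\cY),\qquad\forall y\in V.
\end{equation}
The bounded error bound condition used in \cite{ZDG} means that \eqref{QG} holds on each ball, with a modulus depending on the ball. Sufficient conditions can be found in \cite{DL,ZDG}.

\subsection{Two gap functions}

Fix a stepsize $\alpha>0$, and let $x\in\dom f$ and $y\in\dom G$. We measure how outdated $x_i$ is by the Fenchel--Young gap
\[
P_i(x_i,y):=f_i(x_i)+f_i^*(-\cA^{i*}y)+\langle\cA^ix_i,y\rangle,\qquad P:=\sum_{i\in I}P_i.
\]
Note that
\begin{equation}\label{lag}
D(y)-P(x,y)=G(y)-f(x)-\langle\cA x,y\rangle.
\end{equation}
On the dual side we use the regularized gap \cite{Fuk}
\begin{equation}\label{Q}
Q_j(x,y):=\max_{z\in\cE_{2,j}}\Big\{\langle\cA_jx,z-y_j\rangle-g_j^*(z)+g_j^*(y_j)-\frac{\|z-y_j\|^2}{2\alpha}\Big\},\qquad Q:=\sum_{j\in J}Q_j.
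\end{equation}
The maximum is attained at $z=y_j+e_j(x,y)$, where $e_j(x,y):=\prox_{\alpha g_j^*}(y_j+\alpha\cA_jx)-y_j$.

\begin{proposition}\label{gaps}
Let $x,x'\in\dom f$, $y\in\dom G$, $\bar y\in\cY$ and $e=e(x,y)$.
\begin{itemize}
\item[(i)] $P_i(x_i,y)\ge\frac{\mu_i}{2}\|\hat x_i(y)-x_i\|^2$ and $P_i(\hat x_i(y),y)=0$. For all $w\in\cE_2$,
\[
P_i(x_i,y+w)\le P_i(x_i,y)-\langle\cA^i(\hat x_i(y)-x_i),w\rangle+\frac{\|\cA^{i*}w\|^2}{2\mu_i}.
\]
\item[(ii)] $Q_j(x,y+U_je_j)\le\frac{1}{2\alpha}\|e_j\|^2\le Q_j(x,y)$. Replacing $y$ by $y+U_je_j$ decreases $D(y)-P(x,y)$ by at least $Q_j(x,y)$.
\item[(iii)] If $u=\cA(x'-x)$, then $\|e(x',y)-e\|\le\alpha\|u\|$ and $Q(x',y)\le Q(x,y)+\langle u,e\rangle+\frac{\alpha}{2}\|u\|^2$.
\item[(iv)] $\frac{1}{2\alpha}\big(\|y+e-\bar y\|^2-\|y-\bar y\|^2\big)\le Q(x,y)+P(x,y)-(D(y)-D^*)$.
\item[(v)] $\|x-\bar x\|_\mu^2\le4P(x,y)+4(D(y)-D^*)$.
\end{itemize}
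\end{proposition}

\section{The algorithm}

\subsection{Warm-up: the RDCIAG method}

Start from $x^0\in\dom f$ and $y^0\in\dom G$. At iteration $k\ge0$, a set $R_k\subseteq I$ of primal blocks is refreshed. Then $j_k\in J$ is drawn uniformly, independently of $R_k$ and of the past, and
\begin{equation}\label{alg}
\left\{\begin{array}{ll}
x_i^{k+1}=\hat x_i(y^k)\ \ (i\in R_k), & x_i^{k+1}=x_i^k\ \ (i\notin R_k),\\[4pt]
y_{j_k}^{k+1}=\prox_{\alpha g_{j_k}^*}\big(y_{j_k}^k+\alpha\cA_{j_k}x^{k+1}\big),\quad & y_j^{k+1}=y_j^k\ \ (j\ne j_k).
\end{array}\right.
\end{equation}
Let $\tau_k^i$ be the age of block $i$, so that $\tau_k^i=0$ if $i\in R_k$ and $\tau_k^i=\tau_{k-1}^i+1$ otherwise. After the first refresh we have $x_i^{k+1}=\hat x_i(y^{k-\tau_k^i})$. Thus \eqref{alg} is the method of \cite{ZDG}, with the index of $x$ shifted by one. If $\cA^*y^k$ is stored, an iteration uses one block row of $\cA$, one proximal mapping and $|R_k|$ primal evaluations. We leave the iteration unchanged and study the choice of $R_k$.

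\subsection{Random refresh rules}

Let $\cF_k$ be the history before iteration $k$, and let $p_i^k:=\PP(i\in R_k\mid\cF_k)$ be the hazard rate of block $i$.

\begin{assumption}\label{rule}
There are constants $\tau,K\ge1$ such that, for all $k$ and $i$:
\begin{itemize}
\item[(a)] given $\cF_k$, the events $\{i\in R_k\}$, $i\in I$, are either independent or mutually exclusive;
\item[(b)] $1/\tau\le p_i^k\le K/\tau$;
\item[(c)] $(1-p_i^k)\,p_i^{k+1}\le(1-1/\tau)\,p_i^k$ whenever $i\notin R_k$.
\end{itemize}
\end{assumption}

From now on $\tau$ bounds the mean waiting time, and the delays may be unbounded. Condition (c) says that the next refresh is more likely to come now than one step later. The probabilities may depend on the iterates, and (c) does not restrict $p_i^{k+1}$ when block $i$ has just been refreshed. Drawing one index uniformly from $I$ satisfies the assumption with $\tau=|I|$ and $K=1$.

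Let $X$ be a positive random variable with finite mean, and put $S(t):=\PP(X>t)$. We say that the blocks use \emph{$X$-clocks with scales $m_i\ge1$} if the waiting times between the refreshes of block $i$ are independent copies of $\lceil m_iX\rceil$. The clocks are independent of each other and of the indices $j_k$. A clock may start at any age $\tau_{-1}^i$ that its waiting time can exceed. The first waiting time is then conditioned to exceed that age.

\begin{proposition}\label{clock}
Suppose that $X$ has a density $\varphi$ such that, for some $c,\Lambda>0$,
\begin{equation}\label{dec}
e^{ct}\varphi(t)\ \text{ is nonincreasing}\qquad\text{and}\qquad\varphi(t)\le\Lambda S(t),\quad t>0.
\end{equation}
Let $m,M\ge1$. Then $X$-clocks with scales in $[m,Mm]$ satisfy Assumption \ref{rule} with $\tau=(1+M/c)m$ and $K=\Lambda(1+M/c)$.
\end{proposition}

We can now state the question precisely. We measure the initial error by
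\[
\Delta_0:=D(y^0)-D^*+P(x^0,y^0)+\frac mnQ(x^0,y^0)+\frac1\alpha d^2(y^0,\cY).
\]

\begin{definition}\label{harmless}
The law of $X$ is \emph{harmless} if for every $M\ge1$ there is a constant $C$ with the following property. Take any problem satisfying \eqref{QG} on $\cE_2$, any $m\ge1$, any $X$-clocks with scales in $[m,Mm]$, and any initial points and ages. If $\alpha(L_J+mL_I/n)\le1/C$, then
\[
\EE[D(y^k)-D^*]\le C\Delta_0\exp\Big(-\frac kC\min\Big\{\frac1{n+m},\frac{\alpha\sigma}n\Big\}\Big),\qquad\forall k\ge0.
\]
\end{definition}

At the largest stepsize this is the complexity \eqref{new}.

\section{Convergence analysis}

Each half of the dichotomy rests on one lemma. The first is a descent inequality. A refresh changes $Q$ by a term that is bilinear in the primal error and the dual step. A dual step changes each $P_i$ by such a term with the opposite sign. Estimating these terms by the Cauchy--Schwarz inequality would bring in the product of $L$ and the delay. Instead, we make them cancel by giving $P_i$ the weight $p_i^k$. Condition (c) then ensures that the weighted sum decays, although the weights change. Define
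\[
W_k:=\sum_{i\in I}p_i^kP_i(x_i^k,y^k),\qquad\beta:=\frac{n}{4(n+\tau)},
\]
and the Lyapunov function
\begin{equation}\label{Gamma}
\Gamma_k:=D(y^k)-D^*-P(x^k,y^k)+4\tau\Big(W_k+\frac{Q(x^k,y^k)}n\Big)+\frac{\beta}{2\alpha}d^2(y^k,\cY).
\end{equation}
Condition (b) gives $P(x^k,y^k)\le\tau W_k$, and hence
\begin{equation}\label{lower}
\Gamma_k\ge D(y^k)-D^*+3P(x^k,y^k)+\frac{\beta}{2\alpha}d^2(y^k,\cY).
\end{equation}

\begin{lemma}[\textbf{Pillar one: hazard-weighted descent lemma}]\label{descent}
Suppose that Assumption \ref{rule} holds and that
\begin{equation}\label{ss}
\alpha\Big(KL_J+\frac{\tau L_I}{n}\Big)\le\frac1{48}.
\end{equation}
Then
\begin{equation}\label{desc}
\EE[\Gamma_{k+1}\mid\cF_k]\le\Gamma_k-\frac16\Big(W_k+\frac{Q(x^k,y^k)}n\Big)-\frac{D(y^k)-D^*}{4(n+\tau)}.
\end{equation}
The same is true if $\cY$ is replaced in \eqref{Gamma} by one of its points.
\end{lemma}

The second lemma turns an inequality between periodic functions into a problem on which the method stalls. Fix a period $T>0$ and put $\omega:=2\pi/T$. Let $\cC_T$ be the space of $T$-periodic $C^2$ functions $u$ with $u(0)=u'(0)=0$, normed by $\|u''\|_\infty$. We call $u\in\cC_T$ a \emph{well} if $u(s)\ge\epsilon(1-\cos\omega s)$ for some $\epsilon>0$ and all $s$. Since $1-\cos\omega s\ge8s^2/T^2$ for $|s|\le T/2$, we have
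\begin{equation}\label{open}
|u(s)|\le\frac{T^2}{16}\|u''\|_\infty(1-\cos\omega s),\qquad\forall u\in\cC_T.
\end{equation}
So the wells form an open subset of $\cC_T$. They will serve as Bregman distances along a closed curve. Let $Z$ have the density $S(t)/\EE X$ on $(0,\infty)$, which is the stationary law of the age.

\begin{lemma}[\textbf{Pillar two: locking lemma}]\label{lock}
Let $M\ge1$ and $a(s)=\sum_{l=1}^Ha_l(1-\cos l\omega s)$ with all $a_l>0$. Let $b_1,b_2$ be wells that are trigonometric polynomials of degree at most $H$. Put
\begin{equation}\label{Phi}
\Phi(s):=a'(s)-\EE\,b_1(s+Z)-\EE\,b_2(s+MZ),
\end{equation}
and suppose that $\Phi-\Phi(0)$ is a well. Then there are constants $C_0,\sigma,\gamma>0$ with the following property. For every $m\ge C_0$ with $mT$ an integer, every $\theta\ge C_0/m$ and every integer $N\ge1$, there exist a problem with $n=1$, $|I|=2N$ and $\dim\cE_2=2H$, a stepsize $\alpha\in[\frac1{2m},\frac2m]$, and a random initial state such that:
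\begin{itemize}
\item[(a)] $D$ is $\sigma$-strongly convex, $L=L_J=|I|L_I$ and $\alpha L=\theta$;
\item[(b)] if the first $N$ blocks use $X$-clocks with scale $m$ and the others use the scale $Mm$, then
\[
\PP\big(D(y^l)=D(y^0)>D^*\ \text{ for all }l\le k\big)\ge1-4Hk\,e^{-\gamma N/m^2},\qquad\forall k\ge0;
\]
\item[(c)] $D$, $\alpha$ and $y^0$ are deterministic and do not depend on $N$, and $\Delta_0$ is bounded by a constant that does not depend on $N$.
\end{itemize}
\end{lemma}

The hypothesis of this lemma can be met whenever the density is not monotone.

\begin{proposition}\label{wells}
Suppose that $X$ has a density that is not almost everywhere equal to a nonincreasing function on $(0,\infty)$. Then the hypothesis of Lemma \ref{lock} holds for some integer $T$ and some $M,H,a,b_1,b_2$.
\end{proposition}

\subsection{The convergence result}

The next theorem does not assume that the iterates are bounded.

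\begin{theorem}\label{main1}
Suppose that Assumption \ref{rule} and \eqref{ss} hold. Then $D(y^k)-D^*\le\Gamma_k$, $\|x^k-\bar x\|_\mu^2\le4\Gamma_k$, and
\begin{equation}\label{sum}
\sum_{k\ge0}\EE[D(y^k)-D^*]\le4(n+\tau)\Gamma_0.
\end{equation}
Suppose also that \eqref{QG} holds on the closed ball $\BB$ with center $\cP_\cY(y^0)$ and radius $r\in(0,\infty]$. Let $\cB_k$ be the event that $y^l\in\BB$ for all $l<k$. Then
\begin{equation}\label{lin}
\EE[\Gamma_k\mathbf 1_{\cB_k}]\le(1-\rho)^k\Gamma_0,\qquad\rho:=\min\Big\{\frac1{24(n+\tau)},\frac{\alpha\sigma}{2n}\Big\},
\end{equation}
and $\PP(\bigcap_k\cB_k)\ge1-2\alpha\Gamma_0/(\beta r^2)$. If equality holds in \eqref{ss}, then
\[
\frac1\rho=\max\Big\{24(n+\tau),\ \frac{96(KnL_J+\tau L_I)}{\sigma}\Big\}.
\]
\end{theorem}

\begin{proof}
The first two bounds follow from \eqref{lower} and Proposition \ref{gaps}(v). Summing \eqref{desc} gives \eqref{sum}. If $y^k\in\BB$, then \eqref{QG} yields
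\[
\frac{D(y^k)-D^*}{4(n+\tau)}\ge\frac{D(y^k)-D^*}{8(n+\tau)}+\frac{\alpha\sigma}{2n}\cdot\frac{\beta}{2\alpha}d^2(y^k,\cY).
\]
Since $\frac16\ge4\tau\rho$ and $P\ge0$, the decrease in \eqref{desc} is then at least $\rho\Gamma_k$. The event $\cB_{k+1}$ belongs to $\cF_k$ and is contained in $\cB_k$. Hence
\[
\EE[\Gamma_{k+1}\mathbf 1_{\cB_{k+1}}]\le(1-\rho)\EE[\Gamma_k\mathbf 1_{\cB_k}],
\]
which proves \eqref{lin}. Finally, replace $\cY$ by the point $\bar y=\cP_\cY(y^0)$ in \eqref{Gamma}. By Lemma \ref{descent}, this gives a nonnegative supermartingale that starts at $\Gamma_0$ and dominates $\frac{\beta}{2\alpha}\|y^k-\bar y\|^2$. The maximal inequality gives the bound on the probability.
\end{proof}

Letting $r\to\infty$ shows that, under the bounded error bound condition, $\Gamma_k$ tends to zero linearly with probability one. If $x^0=\hat x(y^0)$, then $P(x^0,y^0)=0$. In this case smoothness gives $D(y^0+te)\le D(y^0)-tQ(x^0,y^0)$ for $e=e(x^0,y^0)$ and $t=1/n\le1/(\alpha L)$. Therefore $\Gamma_0\le(1+4\tau)(D(y^0)-D^*)+d^2(y^0,\cY)/(8\alpha)$.

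\begin{remark}
The constant $1/48$ in \eqref{ss} cannot be replaced by $4$, for any $n$ and $\tau$. Take $|I|=1$, scalar blocks, $p_1^k=1/\tau$ and $D(y)=\frac\ell2y_1^2+\sum_{j>1}\delta_{\{0\}}(y_j)$, so that $L_I=L_J=\ell$. Between two refreshes, $y_1$ is multiplied by $1-\alpha\ell B$, where $B$ counts the draws of the first dual block. These factors are independent, with $\EE B=\tau/n$ and $\EE B^2=\frac\tau n\big(1+\frac{2(\tau-1)}n\big)$. If $\alpha\ell(1+\tau/n)\ge4$, then $\EE(1-\alpha\ell B)^2\ge1$, and the series in \eqref{sum} diverges for $y_1^0\ne0$.
\end{remark}

\subsection{The dichotomy}

\begin{theorem}\label{main2}
Let $X$ have a finite mean and a density $\varphi$ on $(0,\infty)$.
\begin{itemize}
\item[(i)] If $\varphi$ satisfies \eqref{dec}, then the law of $X$ is harmless.
\item[(ii)] If $\varphi$ is not almost everywhere equal to a nonincreasing function, then the conclusion of Lemma \ref{lock} holds for all large integers $m$, and the law of $X$ is not harmless.
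\end{itemize}
Consequently, the closure in $L^1(0,\infty)$ of the set of harmless densities is the set of all nonincreasing probability densities.
\end{theorem}

\begin{proof}
(i) By Proposition \ref{clock}, Theorem \ref{main1} applies with $r=\infty$, and $K$ and $\tau/m$ depend only on $\varphi$ and $M$. Since $\tau W_0\le KP(x^0,y^0)$, we also have $\Gamma_0\le4\max\{K,\tau/m\}\Delta_0$. This gives the property in Definition \ref{harmless}.

(ii) The first claim follows from Proposition \ref{wells}. Take $M$ from that proposition, and suppose that Definition \ref{harmless} holds with a constant $C$. Put $\theta=1/(2C)$ and fix an integer $m\ge\max\{C_0,C_0/\theta\}$. For all $N\ge m$, the problems of Lemma \ref{lock} satisfy
\[
\alpha(L_J+mL_I)=\theta\Big(1+\frac m{2N}\Big)\le\frac1C.
\]
Apply Definition \ref{harmless} conditionally on the initial state. By part (c) of the lemma, $\EE[D(y^k)-D^*]\to0$ as $k\to\infty$, uniformly in $N$. By part (b), however, $\liminf_{N\to\infty}\EE[D(y^k)-D^*]\ge D(y^0)-D^*>0$ for each $k$. This is a contradiction.

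The nonincreasing densities form a closed subset of $L^1$, which contains the harmless ones by (ii). Conversely, let $\varphi$ be any nonincreasing density, and put
\[
\tilde\varphi(t):=e^{-ct}\big(\min\{\varphi(t),A\}\mathbf 1_{\{t\le A\}}+c^2\big).
\]
Then $e^{ct}\tilde\varphi(t)$ is nonincreasing, and $\tilde\varphi(t)/\int_t^\infty\tilde\varphi\le(A+c^2)/c$. So $\tilde\varphi$ satisfies \eqref{dec} after normalization. It tends to $\varphi$ in $L^1$ as $A\to\infty$ and $c\to0$.
\end{proof}

Finite mixtures of exponential laws are harmless. Log-normal laws, gamma and Weibull laws with shape parameter above one, and densities that vanish near zero are not. For the example in the introduction, let the hazard rate of $X$ be $1$ on $(0,1)$ and $1+\eta$ afterwards. If $-1<\eta\le0$, then \eqref{dec} holds with $c=1+\eta$. If $\eta>0$, then the density jumps upwards at $t=1$, and part (ii) applies with constants that depend on $\eta$.

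\begin{remark}[The linear test]\label{rem:lin}
On quadratic problems, the averaged continuous-time model of \eqref{alg} is $\dot y(t)=-B_0y(t)-\sum_\nu B_\nu\EE\,y(t-M_\nu Z)$, with symmetric $B_\nu\succeq0$. Assume that $B_0\succ0$. A solution $e^{zt}v$ forces $z+\lambda_0+\sum_\nu\lambda_\nu\EE e^{-zM_\nu Z}=0$ for some $\lambda_0>0$ and $\lambda_\nu\ge0$. Now $\EE\cos\omega Z=\EE\sin(\omega X)/(\omega\,\EE X)$. So the maximum principle excludes roots with $\operatorname{Re}z\ge0$ whenever
\begin{equation}\label{test}
\EE\sin(\omega X)\ge0,\qquad\forall\omega>0.
\end{equation}
A gamma law with shape $\kappa$ has $\EE\sin(\omega X)=(1+\omega^2)^{-\kappa/2}\sin(\kappa\arctan\omega)$. For $1<\kappa\le2$ it passes this test, although it is not harmless.

If \eqref{test} fails at some $\omega$, then one speed and two dimensions suffice. Take $M=H=1$, $a(s)=1-\cos\omega s$ and $b_1=b_2=\omega a/(2\,\EE\sin\omega Z)$, where $\EE\sin\omega Z=\EE(1-\cos\omega X)/(\omega\,\EE X)>0$. Then $\Phi-\Phi(0)=-\omega\,a\,\EE\cos\omega Z/\EE\sin\omega Z$ is a well. Lemma \ref{lock} does not need a density, so this also covers the periodic clock $X\equiv1$.
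\end{remark}

\begin{remark}[Repairing a clock]
Suppose that $\varphi$ is locally Lipschitz with $\varphi\le\Lambda S$ and $\varphi'\le\frac12c^2S$. Let each block also be refreshed, and its clock restarted, at an independent exponential time of rate $c$. The new density is $\varphi_c=e^{-ct}(\varphi+cS)$. Its hazard rate is at most $\Lambda+c$, and $\varphi_c'=e^{-ct}(\varphi'-2c\varphi-c^2S)\le-\frac c2\varphi_c$. Hence the new law is harmless.
\end{remark}

\section{Application examples}

We return to the three models considered in \cite{ZDG}. The iteration counts below are values of $1/\rho$ in Theorem \ref{main1}, with $\sigma$ as in that theorem.

\subsection{Best approximation problem}

Consider the projection of a point $v$ onto the set of all $x\in\prod_i\Omega_i$ with $\langle a_j,x\rangle\le b_j$ for $j\in J$. Here the sets $\Omega_i$ are closed and convex, and $\|a_j\|=1$. Drawing one index $i$ and one index $j$ uniformly, the method \eqref{alg} reads
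\[
x_i\leftarrow\cP_{\Omega_i}(v_i-\cA^{i*}y),\qquad y_j\leftarrow\big[y_j+\alpha(\langle a_j,x\rangle-b_j)\big]_+.
\]
We have $L_J=1$, and the numbers $\sum_j\|a_{ji}\|^2$ have the average $n/|I|$. Call the data balanced if none of them exceeds this average by more than a constant factor $\kappa$. Then $|I|L_I\le\kappa n$, so the constant stepsize $\alpha=1/(48(1+\kappa))$ is admissible, and the count is $O(|I|+n+n/\sigma)$. Up to the term $|I|$, this is the bound for dual coordinate descent, which for dense data performs $|I|$ projections per iteration. The saving matters when the projections are expensive, as for semidefinite cones.

\subsection{Sparse optimization problem}

For the minimization of $\lambda\|x\|_1+\frac12\|x\|^2$ subject to $Ax=b$, with rows $a_j$ of unit norm, we obtain
\[
x_i\leftarrow\prox_{\lambda|\cdot|}\big(-(A^Ty)_i\big),\qquad y_j\leftarrow y_j+\alpha(\langle a_j,x\rangle-b_j).
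\]
This is a relaxed sparse Kaczmarz method \cite{SL} that shrinks only one coordinate per row. The dual function is convex and piecewise linear-quadratic, so \eqref{QG} holds on every ball. For balanced data the count is again $O(|I|+n+n/\sigma)$. For columns of equal norm, \eqref{old} is of order $|I|n^2/\sigma$ at best with one refresh per iteration.

\subsection{Network utility maximization}

Let $I$ be the sources, $J$ the links and $\cA$ the routing matrix, and suppose that the utilities are $\lambda$-strongly concave. In \eqref{alg}, links adjust their prices and sources occasionally recompute their rates, as in \cite{LL}. If each link carries at most $F$ sources and each route has at most $h$ links, then $L_J\le F/\lambda$ and $L_I\le h/\lambda$. Let each source react independently with probability $1/\tau$ per iteration. Then the stepsize
\[
\alpha=\frac{\lambda}{48(F+h\tau/n)}
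\]
is admissible. So a source may ignore about $F/h$ sweeps of price updates while the links keep a stepsize of order $\lambda/F$, the order used without delays. By Theorem \ref{main2}, this guarantee does not extend to timers with a positive minimum waiting time on the whole class \eqref{p}. Our counterexamples are not network instances.

\section{Conclusions}

With memoryless refreshes, the RDCIAG method obtains the savings of both methods from which it is built. This persists for decreasing waiting-time densities satisfying \eqref{dec}, and it is lost for every density that is not nonincreasing.

The characterization is exact up to closure. We have not classified the individual nonincreasing densities that violate \eqref{dec}, such as the uniform density. The counterexamples use one dual block, two speeds, $|I|\gg m^2$, and an initial state on the orbit. When all clocks have the same speed, \eqref{test} is necessary and \eqref{dec} is sufficient, and the exact condition is open. Finally, a refresh in \eqref{alg} reads the current dual point, so communication latency is not covered.

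\section{Appendix: The missing proofs}

\noindent{\bf The proof of Proposition \ref{gaps}:}
(i) The function $P_i(\cdot,y)$ is $\mu_i$-strongly convex and attains its minimum $0$ at $\hat x_i(y)$. The last inequality is the quadratic upper bound for the $1/\mu_i$-smooth function $f_i^*$.

(ii) The objective in \eqref{Q} is $1/\alpha$-strongly concave and vanishes at $z=y_j$. Hence $Q_j(x,y)\ge\|e_j\|^2/(2\alpha)$. Since $\cA_jx-e_j/\alpha\in\partial g_j^*(y_j+e_j)$, the subgradient inequality gives
\[
Q_j(x,y+U_je_j)\le\max_w\Big\{\frac{\langle e_j,w\rangle}\alpha-\frac{\|w\|^2}{2\alpha}\Big\}=\frac{\|e_j\|^2}{2\alpha}.
\]
By \eqref{lag}, the decrease of $D-P$ equals $Q_j(x,y)+\|e_j\|^2/(2\alpha)$.

(iii) As a function of $\cA x$, the quantity $Q$ is convex with gradient $e$. This gradient is $\alpha$-Lipschitz because proximal mappings are nonexpansive.

(iv) Strong concavity in \eqref{Q} gives
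\[
Q(x,y)\ge\langle\cA x,\bar y-y\rangle-G(\bar y)+G(y)-\frac{\|y-\bar y\|^2}{2\alpha}+\frac{\|y+e-\bar y\|^2}{2\alpha}.
\]
By \eqref{lag}, the first three terms on the right add up to $D(y)-P(x,y)-D^*+P(x,\bar y)$, and $P(x,\bar y)\ge0$.

(v) Since $\cA\bar x\in\partial G(\bar y)$, the identity \eqref{lag} shows that $D-P(\bar x,\cdot)$ is minimized at $\bar y$, with value $D^*$. So $P(\bar x,y)\le D(y)-D^*$. Now apply (i) to $x$ and to $\bar x$, and use $\|x-\bar x\|_\mu^2\le2\|x-\hat x(y)\|_\mu^2+2\|\bar x-\hat x(y)\|_\mu^2$. \qed

\bigskip

\noindent{\bf The proof of Proposition \ref{clock}:}
Let $\xi=\lceil m_iX\rceil$, and for integers $t\ge1$ put
\[
\pi_t:=\PP(\xi=t)=\int_{(t-1)/m_i}^{t/m_i}\varphi,\qquad q_t:=\frac{\pi_t}{\PP(\xi\ge t)}.
\]
Then $p_i^k=q_t$ with $t=\tau_{k-1}^i+1$, and the refreshes are conditionally independent. By \eqref{dec}, we have $\pi_{t+1}\le e^{-c/m_i}\pi_t$ and $\pi_t\le\frac{\Lambda}{m_i}S(\frac{t-1}{m_i})=\frac\Lambda{m_i}\PP(\xi\ge t)$. Therefore
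\[
1-e^{-c/m_i}\le q_t\le\frac\Lambda{m_i},\qquad(1-q_t)q_{t+1}=\frac{\pi_{t+1}}{\PP(\xi\ge t)}\le e^{-c/m_i}q_t.
\]
It remains to note that $1-e^{-c/m_i}\ge1/(1+m_i/c)\ge1/\tau$ and $\Lambda/m_i\le K/\tau$. \qed

\bigskip

\noindent{\bf The proof of Lemma \ref{descent}:}
We drop the index $k$, mark the index $k+1$ by a plus sign, and condition all expectations on $\cF_k$. Put $\epsilon:=1/48$ and $\bar p:=K/\tau$. The symbols $P_i,P,Q,e$ refer to the point $(x,y)$, while $Q',e'$ refer to $(x^+,y)$. Thus $y^+=y+U_je_j'$. Let
\[
z_i:=\hat x_i(y)-x_i,\qquad u:=\cA(x^+-x)=\sum_{i\in R}\cA^iz_i,\qquad\bar u:=\EE u=\sum_{i\in I}p_i\cA^iz_i.
\]
Items (i)--(iv) below are those of Proposition \ref{gaps}. By (i), $\sum_ip_i\mu_i\|z_i\|^2\le2W$.

\textbf{Step 1: the size of a refresh.} In both cases of Assumption \ref{rule}(a), we get from \eqref{norms} that
\[
\EE\|u\|^2\le\|\bar u\|^2+\sum_ip_i\|\cA^iz_i\|^2\le2(\bar pL+L_I)W.
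\]
Since $L\le nL_J$, the condition \eqref{ss} gives
\begin{equation}\label{s1}
\frac{\alpha}{2n}\EE\|u\|^2\le\frac{\epsilon W}{\tau}.
\end{equation}

\textbf{Step 2: the dual gap.} By (ii), $Q(x^+,y^+)\le Q'$. Hence (iii) and \eqref{s1} give
\begin{equation}\label{s2}
\frac{\EE Q(x^+,y^+)}n\le\frac Qn+\frac{\langle\bar u,e\rangle}n+\frac{\epsilon W}\tau.
\end{equation}
Exchanging $x$ and $x^+$ in (iii) and using (ii), we also have $Q\le Q'-\langle u,e'\rangle+\frac\alpha2\|u\|^2\le2Q'+\alpha\|u\|^2$. Since $\tau\ge1$, it follows that
\begin{equation}\label{s2b}
\frac{\EE Q'}n\ge\frac Q{2n}-\epsilon W.
\end{equation}

\textbf{Step 3: the weighted primal gap.} Define
\[
r_i:=\min\Big\{1,\ \bar p,\ \Big(1-\frac1\tau\Big)\frac{p_i}{1-p_i}\Big\},\qquad s_i:=p_i-(1-p_i)r_i,
\]
where the last entry of the minimum is omitted if $p_i=1$. These numbers are $\cF_k$-measurable. Considering $p_i\ge\frac12$ and $p_i<\frac12$ separately gives $r_i\le2p_i$. Moreover, $p_i/\tau\le s_i\le\bar p$.

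By Assumption \ref{rule}, $p_i^+\le r_i$ for $i\notin R$ and $p_i^+\le\bar p$ for $i\in R$. The gaps are nonnegative, so we may replace the weights in $W^+$ by these bounds. We then apply (i) with $w=U_je_j'$ and average over $j$. With $v:=\sum_{i\notin R}r_i\cA^iz_i$, the result is
\begin{equation}\label{s3a}
\EE[W^+\mid R]\le\sum_{i\notin R}r_i\Big(P_i-\frac{\langle\cA^iz_i,e\rangle}n\Big)+\frac{\langle v,e-e'\rangle}n+\frac{\bar pL_J}{2n}\|e'\|^2.
\end{equation}
We bound the three terms in turn. The expectation of the first is
\[
\sum_i(p_i-s_i)\Big(P_i-\frac{\langle\cA^iz_i,e\rangle}n\Big)=W-\frac{\langle\bar u,e\rangle}n-\sum_is_i\Big(P_i-\frac{\langle\cA^iz_i,e\rangle}n\Big).
\]
Young's inequality and (i) give $\langle\cA^iz_i,e\rangle/n\le\frac12P_i+\|\cA^{i*}e\|^2/(\mu_in^2)$. Using \eqref{norms}, $\|e\|^2\le2\alpha Q$ and $\alpha\bar pL_J\le\epsilon/\tau$, we obtain
\[
-\sum_is_i\Big(P_i-\frac{\langle\cA^iz_i,e\rangle}n\Big)\le-\frac W{2\tau}+\frac{\bar pL\|e\|^2}{n^2}\le-\frac W{2\tau}+\frac{2\epsilon Q}{\tau n}.
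\]
For the second term, $r_i^2\le2\bar pp_i$ gives $\|v\|^2\le L\sum_ir_i^2\mu_i\|z_i\|^2\le4\bar pLW$. By (iii) and \eqref{s1},
\[
\frac{\EE\langle v,e-e'\rangle}n\le\frac\alpha{2n}\big(\EE\|v\|^2+\EE\|u\|^2\big)\le\frac{3\epsilon W}\tau.
\]
The third term is at most $\epsilon Q'/(\tau n)$. We insert these bounds in \eqref{s3a} and add \eqref{s2}. The terms $\pm\langle\bar u,e\rangle/n$ cancel, and multiplication by $4\tau$ yields
\begin{equation}\label{s3}
4\tau\,\EE\Big[W^++\frac{Q(x^+,y^+)}n\Big]\le4\tau\Big(W+\frac Qn\Big)-(2-16\epsilon)W+\frac{8\epsilon Q+4\epsilon\,\EE Q'}n.
\end{equation}

\textbf{Step 4: the remaining terms.} The refresh decreases $P$ by $\sum_{i\in R}P_i$, whose expectation is $W$. Together with (ii), this gives
\begin{equation}\label{s4}
\EE\big[D(y^+)-P(x^+,y^+)\big]\le D(y)-P+W-\frac{\EE Q'}n.
\end{equation}
Let $\bar y=\cP_\cY(y)$. The average of $\|y^+-\bar y\|^2$ over $j$ is $\|y-\bar y\|^2+\frac1n(\|y+e'-\bar y\|^2-\|y-\bar y\|^2)$. By (iv) at $(x^+,y)$ and $P(x^+,y)\le P\le\tau W$,
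\begin{equation}\label{s5}
\frac{\EE\,d^2(y^+,\cY)}{2\alpha}\le\frac{d^2(y,\cY)}{2\alpha}+\frac{\EE Q'+\tau W-(D(y)-D^*)}n.
\end{equation}
The same argument applies with a fixed point of $\cY$ in place of $\cY$.

\textbf{Step 5: summation.} Add \eqref{s3}, \eqref{s4} and $\beta$ times \eqref{s5}. Since $\beta\le\frac14$, $\beta\tau/n\le\frac14$ and $\epsilon=\frac1{48}$, we get
\[
\EE\Gamma^+\le\Gamma-\frac5{12}W-\frac23\cdot\frac{\EE Q'}n+\frac Q{6n}-\frac{D(y)-D^*}{4(n+\tau)}.
\]
By \eqref{s2b}, the three middle terms add up to at most $-\frac{29}{72}W-\frac Q{6n}$. This proves \eqref{desc}. \qed

\bigskip

\noindent{\bf The proof of Lemma \ref{lock}:}
Put $M_1:=1$ and $M_2:=M$, and let $\nu$ range over $\{1,2\}$.

\textbf{Step 1: from periodic functions to curves.} Let $\cE_2=\CC^H$ with the real inner product $\operatorname{Re}\sum_l\overline{v_l}w_l$. For a trigonometric polynomial $u(s)=u_0+\operatorname{Re}\sum_{l=1}^Hu_le^{\ii l\omega s}$, define
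\[
V[u](t):=\Big(-\frac{\overline{u_l}}{\sqrt{a_l}}\,e^{\ii l\omega t}\Big)_{l=1}^H,\qquad Y(t):=V[a](t)=\big(\sqrt{a_l}\,e^{\ii l\omega t}\big)_{l=1}^H.
\]
The map $u\mapsto V[u]$ is linear and vanishes on constants, and $\|V[u](t)\|$ does not depend on $t$. We have $\langle V[u](t),Y(t+s)\rangle=u_0-u(s)$, and
\begin{equation}\label{curve}
\begin{gathered}
\langle V[u](t),Y(t)-Y(t+s)\rangle=u(s)-u(0),\qquad\tfrac12\|Y(t)-Y(t+s)\|^2=a(s),\\
V[u](t-r)=V[u(\cdot+r)](t).
\end{gathered}
\end{equation}
Write $V_\nu:=V[b_\nu]$, and let $\Omega_\nu$ be the convex hull of this closed curve. The set $\Omega_\nu$ is compact and contains the mean of the curve, which is $0$. For $\lambda>0$,
\[
\big\langle\lambda Y(t)-V_\nu(t),\,V_\nu(t-s)-V_\nu(t)\big\rangle=-\lambda b_\nu(s)+\tfrac12\|V_\nu(t-s)-V_\nu(t)\|^2.
\]
The last term is at most a constant times $1-\cos\omega s$, and $b_\nu$ is a well. So there is $\lambda_*$ such that the right side is nonpositive for all $\lambda\ge\lambda_*$ and all $s,t$. This means that
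\begin{equation}\label{proj}
\cP_{\Omega_\nu}(\lambda Y(t))=V_\nu(t),\qquad\forall\lambda\ge\lambda_*,\ t\in\RR.
\end{equation}

\textbf{Step 2: the stepsize.} The age of a clock with scale $M_\nu m$ is a Markov chain. Its stationary law gives the integer $t\ge0$ a probability proportional to $S(t/(M_\nu m))$. Let $\zeta_\nu$ have this law. Since $S$ is monotone and integrable, its Riemann sums converge, and $\zeta_\nu/m\to M_\nu Z$ in distribution as $m\to\infty$. Define
\[
\alpha:=\frac{a'(1/m)}{\sum_\nu\EE\,b_\nu'\big(\frac{\zeta_\nu+1}m\big)},\qquad
\Phi_m(s):=\frac{a(s+1/m)-a(s)}{\alpha}-\sum_\nu\EE\,b_\nu\Big(s+\frac{\zeta_\nu+1}m\Big).
\]
Because $\Phi'(0)=0$, the denominator of $\alpha$ tends to $a''(0)>0$. Hence $m\alpha\to1$, and the coefficients of the trigonometric polynomial $\Phi_m$ tend to those of $\Phi$. The choice of $\alpha$ makes $\Phi_m'(0)=0$. So $\Phi_m-\Phi_m(0)$ tends in $\cC_T$ to the well $\Phi-\Phi(0)$. By \eqref{open}, there are $\sigma>0$ and $C_0$ such that, for all $m\ge C_0$,
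\begin{equation}\label{margin}
w:=\Phi_m-\Phi_m(0)-\sigma a\ \ge\ \sigma a,\qquad\frac1{2m}\le\alpha\le\frac2m.
\end{equation}
We enlarge $C_0$ so that $C_0\ge\max\{1,4\lambda_*\}$ and $C_0T\ge H+1$.

\textbf{Step 3: the problem.} Put $Y_k:=Y(k/m)$ for integers $k$. This sequence has period $mT$. Its convex hull $\Pi$ is a polytope, which contains $0$ because $mT>H$. Let $\lambda:=\theta/(2\alpha)\ge C_0/4\ge\lambda_*$. Split $I$ into two groups of size $N$. For $i$ in group $\nu$, let $\cE_{1,i}=\cE_2$ and
\[
f_i(x_i):=\frac{\|x_i\|^2}{2\lambda N}+\delta_{\Omega_\nu}(x_i),\qquad\cA^i:=-\frac1N\,\mathrm{Id}.
\]
Let $g_1$ be the conjugate of $G(y):=\frac\sigma2\|y\|^2+\delta_\Pi(y)$. Then $\mu_i=1/(\lambda N)$, $L_I=\lambda/N$ and $L=L_J=2\lambda$, which proves (a). Moreover,
\[
\hat x_i(y)=\cP_{\Omega_\nu}(\lambda y),\qquad D(y)=G(y)+\sum_\nu\max_{x\in\Omega_\nu}\Big\{\langle x,y\rangle-\frac{\|x\|^2}{2\lambda}\Big\}.
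\]
Thus $D(y)\ge\frac\sigma2\|y\|^2$ and $D^*=D(0)=0$. The unitary map that multiplies the $l$th coordinate by $e^{\ii l\omega/m}$ preserves $D$ and sends $Y_k$ to $Y_{k+1}$. So $D(Y_k)=D(Y_0)>0$ for all $k$.

Draw the initial ages independently from their stationary laws. Put $y^0:=Y_0$ and $x_i^0:=V_\nu((-1-\tau_{-1}^i)/m)$. Since $x_i^0\in\Omega_\nu$, both $P(x^0,y^0)$ and $\cA x^0$ are bounded uniformly in $N$, and hence so is $Q(x^0,y^0)$. This proves (c).

\textbf{Step 4: locking.} Let $\nu(i)$ be the group of block $i$, and define
\[
u^k:=\frac1N\sum_{i\in I}V_{\nu(i)}\Big(\frac{k-\tau_k^i}m\Big),\qquad\eta^k:=u^k-\EE u^k.
\]
These vectors depend only on the clocks. By stationarity and the shift rule in \eqref{curve},
\begin{equation}\label{balance}
\frac{Y_k-Y_{k+1}}\alpha-\EE u^k-\sigma Y_{k+1}=V[w]\Big(\frac{k+1}m\Big).
\end{equation}
Suppose that $y^l=Y_l$ for $0\le l\le k$. Then \eqref{proj} and the choice of $x^0$ give $\cA x^{k+1}=-u^k$, so $y^{k+1}=\prox_{\alpha G}(Y_k-\alpha u^k)$. By \eqref{balance}, this point equals $Y_{k+1}$ if and only if $V[w](\frac{k+1}m)-\eta^k$ is normal to $\Pi$ at $Y_{k+1}$. For every integer $l$, \eqref{curve} and \eqref{margin} give
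\[
\Big\langle V[w]\Big(\frac{k+1}m\Big)-\eta^k,\ Y_{k+1}-Y_l\Big\rangle\ge\frac\sigma2\|Y_{k+1}-Y_l\|^2-\|\eta^k\|\,\|Y_{k+1}-Y_l\|.
\]
The first coordinate shows that distinct points $Y_l$ are at least $2\sqrt{a_1}\sin\frac\pi{mT}\ge\frac{4\sqrt{a_1}}{mT}$ apart. Hence $y^{k+1}=Y_{k+1}$ whenever
\begin{equation}\label{small}
\|\eta^k\|\le\frac{2\sigma\sqrt{a_1}}{mT}.
\end{equation}
Each of the $2H$ real coordinates of $u^k$ is a sum of $2N$ independent variables bounded by $\max_\nu\|V_\nu(0)\|/N$. By Hoeffding's inequality, \eqref{small} fails with probability at most $4He^{-\gamma N/m^2}$, where $\gamma>0$ does not depend on $m$, $\theta$, $N$ or $k$. Induction and a union bound prove (b). \qed

\bigskip

\noindent{\bf The proof of Proposition \ref{wells}:}
Let $\varphi$ be the density of $X$.

\textbf{Step 1: a well that detects the increase of $\varphi$.} The distributional derivative of $\varphi$ on $(0,\infty)$ is not a nonpositive measure. So there is a smooth $b_0\ge0$, compactly supported in $(0,\infty)$, with $\EE\,b_0'(X)=\int\varphi\,b_0'<0$. Take an integer $T$ beyond its support, and extend $b_0$ periodically from $[0,T]$. This changes $\EE\,b_0'(X)$ by at most $\|b_0'\|_\infty S(T)$, so the sign is kept for large $T$. Adding a small multiple of $1-\cos\omega s$ gives a well with the same sign.

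Trigonometric polynomials are dense in $\cC_T$: approximate in $C^2$ by a trigonometric polynomial $u$, and subtract $u(0)+u'(0)\sin(\omega s)/\omega$. As the wells form an open set, there is a well $b$ that is a trigonometric polynomial, of degree $H$ say, with
\[
\kappa:=-\EE\,b'(X)>0.
\]

\textbf{Step 2: the well of the slow group.} Put $\psi(s):=\EE\,b(s+X)-b(s)$. This is a trigonometric polynomial with mean zero and $\psi'(0)=-\kappa$. Let $\tilde a(s):=\sum_{l=1}^H(1-\cos l\omega s)$ and
\[
\chi(s):=\tilde a''(0)-\tilde a''(s)+\epsilon\Big(\psi(s)-\psi(0)+\frac\kappa\omega\sin\omega s\Big).
\]
The function $\tilde a''(0)-\tilde a''(s)=\sum_ll^2\omega^2(1-\cos l\omega s)$ is a well, and the function in parentheses belongs to $\cC_T$. We fix $\epsilon>0$ so small that $\chi$ is a well. The mean of $\chi$ is $\bar\chi=\tilde a''(0)-\epsilon\psi(0)$.

\textbf{Step 3: the function $\Phi$.} For a smooth periodic $u$ and $M>0$, Fubini's theorem gives
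\[
\frac{d}{ds}\EE\,u(s+MZ)=\frac1{\EE X}\,\EE\int_0^Xu'(s+Mt)\,dt=\frac{\EE\,u(s+MX)-u(s)}{M\,\EE X}.
\]
For $M\ge1$, choose
\[
b_1:=\epsilon(\EE X)\,b,\qquad b_2:=M(\EE X)\,\chi,\qquad a:=(1+h_M)\tilde a,\qquad h_M:=\frac{\EE\chi(MX)-\bar\chi}{\tilde a''(0)}.
\]
Then the function \eqref{Phi} satisfies
\begin{align*}
\Phi'(s)&=(1+h_M)\tilde a''(s)-\epsilon\psi(s)+\chi(s)-\EE\chi(s+MX)\\
&=\frac{\epsilon\kappa}\omega\sin\omega s+h_M\tilde a''(s)+\bar\chi-\EE\chi(s+MX).
\end{align*}
The choice of $h_M$ gives $\Phi'(0)=0$. Since $X$ has a density, the Riemann--Lebesgue lemma shows that all coefficients of the trigonometric polynomial $\bar\chi-\EE\chi(\cdot+MX)$ tend to zero as $M\to\infty$. In particular $h_M\to0$. Therefore $\Phi-\Phi(0)$ tends in $\cC_T$ to the well $\epsilon\kappa(1-\cos\omega s)/\omega^2$. For large $M$ it is itself a well, and $1+h_M>0$. \qed

\end{document}
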